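# Almost Sure Stabilization without Riccati Equations: Linear Systems with One Brownian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear Itô systems with constant coefficients, in which both the state and the control may enter the diffusion. For a single Brownian motion, we show that every initial state can be driven to zero almost surely if and only if the quotient of the system by its Kalman subspace has a negative Lyapunov exponent. A periodic linear state feedback then suffices. Such feedbacks approach the best decay rate available to any adapted control, both pathwise and in every moment of order $p<1$. Moreover, the Kalman subspace is the whole space exactly when the system is almost surely null controllable. These conclusions can fail for constant gains, for $p=1$, and for two Brownian motions. For arbitrarily many Brownian motions, we characterize stabilization at every rate in all moments $p<1$, and we show that stabilizability in all these moments is NP-hard to decide.

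**Key words:** almost sure stabilization, Kalman rank condition, control-dependent noise, periodic feedback, Lyapunov exponent.

**AMS subject classification:** 93E15, 93D15, 93B05, 60H10.

## 1 Introduction

Our subject is the controlled system

$$dx(t)=[Ax(t)+Bu(t)]dt+[Cx(t)+Du(t)]dW(t),\qquad x(0)=x_0\in\mathbb R^n. \tag{1}$$

The matrices $A,B,C,D$ are constant, $W$ is a scalar Brownian motion on a filtered probability space, and $u$ is an adapted process in $\mathbb R^m$. We ask when $u$ can be chosen so that $x(t)\to0$ with probability one.

Without noise, the answer is classical. The controllable subspace can be made to decay at any rate, and the quotient cannot be influenced (Wonham [21]).

With noise, the theory has been developed mainly in mean square. There, stabilizability is decided by Riccati equations or linear matrix inequalities [1, 20], and the maximal stabilizable subspace is studied in [23]. Mean-square controllability also has algebraic criteria [6, 11, 17]. In the approach of Yao, Zhang and Zhou [22] to linear–quadratic (LQ) control, mean-square stabilizability is the Slater condition of the dual semidefinite program. Their procedure stops when this condition fails.

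The failure says little about the sample paths, because a second moment can be dominated by very rare events. Noise can in fact stabilize paths [2, 15, 18], and Hu and Mao [12] give sufficient matrix inequalities for almost sure stabilization by state feedback. Barbu and Tubaro [3] obtain null controllability with probability one for controls in the drift, under Kalman's condition on $(A,B)$ and further hypotheses on the noise. For $dx=u\,dW$, almost sure null controllability follows from Dudley's representation theorem [9]. We know of no earlier necessary and sufficient condition for the general system (1).

Here we show that the deterministic answer carries over in full. Define the *Kalman subspace*

$$\mathcal R:=\operatorname{span}\{MBu,\ MDu:\ u\in\mathbb R^m,\ M\text{ a product, possibly empty, of factors }A\text{ and }C\}. \tag{2}$$

No control affects the state modulo $\mathcal R$. Our main result is that *this is the only obstruction*, whatever the intensity of the noise. The stabilizing feedback is linear, with a deterministic periodic gain.

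The proof enlarges a subspace of directions along which the state can be moved almost instantly. This strategy comes from the saturation method of Jurdjevic and Kupka [13] and from the high-gain theory of Willems [19]. We combine it with the familiar fact that an exponential martingale decays in $L^p$ for $p<1$. The new step is to show that these decays can be nested to any depth, by linear feedback alone and at polynomial cost.

Notation is set up in §2, and the construction is carried out in §3. We apply it to stability in §4 and collect the resulting equivalences in §5. Examples in §6 show that the hypotheses are needed. Several Brownian motions are treated in §7, and §8 concludes.

## 2 Preliminaries

### 2.1 Controls and Decay Rates

It is convenient to allow a $d$-dimensional Brownian motion from the start:

$$dx=f(x,u)\,dt+\sigma(x,u)\,dW, \tag{3}$$

where

$$f(x,u):=Ax+Bu,\qquad \sigma(x,u):=[\,C_1x+D_1u,\ \dots,\ C_dx+D_du\,]\in\mathbb R^{n\times d}.$$

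System (1) is the case $d=1$.

A *control* is a progressively measurable process with $\int_0^T|u|^2dt<\infty$ almost surely (a.s.) for every $T$. A *gain* is a deterministic, piecewise constant matrix function $K(\cdot)$. We write $\Phi_K(t)$ for the fundamental matrix of (3) under $u(t)=K(t)x(t)$, so that $\Phi_0$ is the free flow. The operator norm is $\|\cdot\|$, and $L^0$ is the space of a.s. finite random variables.

**Definition 2.1** Let $p\ge0$ and $\gamma\in\mathbb R$. A control is *$(p,\gamma)$-stabilizing at $x_0$* if

$$\sup_{t\ge0}e^{-\gamma t}|x(t)|\in L^p.$$

A gain is $(p,\gamma)$-stabilizing if its feedback has this property at every $x_0$.

For fixed $p\in(0,1)$ and a random matrix $X$, put $[X]:=\mathsf E\|X\|^p$. Then

$$[X+Y]\le[X]+[Y],\qquad [X]\le(\mathsf E\|X\|^2)^{p/2},$$

and $[XY]\le[X][Y]$ when $X$ and $Y$ are independent.

### 2.2 Two Subspaces

For a subspace $V$, let $\Pi_V$ be the orthogonal projection with *kernel* $V$.

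Let $\mathcal R$ be the smallest subspace that contains the ranges of $B,D_1,\dots,D_d$ and is invariant under $A,C_1,\dots,C_d$. Put $\Pi:=\Pi_{\mathcal R}$. Under every control, $\bar x:=\Pi x$ satisfies

$$d\bar x=\Pi A\bar x\,dt+\sum_j\Pi C_j\bar x\,dW_j. \tag{4}$$

Hence $\bar x(t)=\bar\Phi(t)x_0$, where $\bar\Phi:=\Pi\Phi_0=\Pi\Phi_0\Pi$ is invertible on $\mathcal R^\perp$. By subadditivity, the limits

$$\lambda_0:=\lim_{t\to\infty}\frac1t\,\mathsf E\log\|\bar\Phi(t)\|,\qquad \lambda_p:=\lim_{t\to\infty}\frac1{pt}\log\mathsf E\|\bar\Phi(t)\|^p\quad(p>0)$$

exist. They equal $-\infty$ if $\mathcal R=\mathbb R^n$, and are finite otherwise by Liouville's formula. The Furstenberg–Kesten theorem [10] gives $j^{-1}\log\|\bar\Phi(j)\|\to\lambda_0$ a.s. along the integers.

**Definition 2.2** A subspace $V$ is *saturated* if, for all $(v,u)\in V\times\mathbb R^m$:

(i) the matrix $\Pi_V\sigma(v,u)$ does not have rank exactly one;

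(ii) $\Pi_V\sigma(v,u)=0$ implies $\Pi_Vf(v,u)=0$.

An intersection $V$ of saturated subspaces is saturated. Indeed, suppose $\Pi_V\sigma(v,u)$ has rank at most one. Then each of the subspaces contains the range of $\sigma(v,u)$ by (i), and contains $f(v,u)$ by (ii).

Thus there is a smallest saturated subspace $\mathcal V$. Since $\mathcal R$ is saturated, $\mathcal V\subseteq\mathcal R$. When $d=1$ the rank never exceeds one, and therefore

$$\mathcal V=\mathcal R\qquad\text{if }d=1. \tag{5}$$

## 3 Projection by Feedback

In this section $d$ is arbitrary and $p\in(0,1)$ is fixed. A *burst* is a gain on a finite interval $[0,T]$, $T\ge0$. Bursts applied in succession have independent transition matrices. Projections need not be orthogonal.

**Definition 3.1** A subspace $V$ is *removable* if there are $N$ and $\epsilon_0\in(0,1)$ with the following property. Whenever $0<\epsilon\le\epsilon_0$ and $P$ is a projection with kernel $V$ and $\|P\|\le1/\epsilon$, some burst satisfies

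$$T\le\epsilon,\qquad[\Phi_K(T)-P]\le\epsilon,\qquad\sup_t\|K(t)\|\le\epsilon^{-N},\qquad\mathsf E\sup_{t\le T}\|\Phi_K(t)\|^p\le\epsilon^{-N}. \tag{6}$$

**Theorem 3.2** The subspace $\mathcal V$ is removable.

The proof rests on two lemmas.

**Lemma 3.3** Let $(F_i,Y_i)$, $1\le i\le q$, be independent pairs of random matrices with $[Y_i-F_i]\le\eta$. Suppose every product $F$ of consecutive $F_i$, including the empty one, has $[F]\le L$. If $qL\eta\le1$, then

$$[Y_r\cdots Y_1-F_r\cdots F_1]\le2qL^2\eta\qquad(r\le q).$$

**Proof.** Substitute $Y_i=F_i+(Y_i-F_i)$ and expand. A term with $s$ differences contains $s+1$ blocks of consecutive $F_i$, and these $2s+1$ factors are independent. The left side is therefore at most

$$\sum_{s\ge1}\binom qs\eta^sL^{s+1}\le L(e^{qL\eta}-1)\le2qL^2\eta.\qquad\square$$

**Lemma 3.4** Let $V$ be removable and $(v,u)\in V\times\mathbb R^m$. Suppose that, for some $w\ne0$, either

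(I) $\Pi_V\sigma(v,u)=wa^T$ with $a\in\mathbb R^d$, $|a|=1$; or

(II) $\Pi_V\sigma(v,u)=0$ and $\Pi_Vf(v,u)=-w$.

Then $V':=V+\mathbb Rw$ is removable.

**Proof.** Let $\epsilon$ be small, and let $P'$ be a projection with kernel $V'$ and $\|P'\|\le1/\epsilon$. Below, $c$ denotes a constant and $b$ a power of $1/\epsilon$. Both may change from line to line. The constant $c$ and the exponent in $b$ depend only on the system and on $p,V,v,u$. We use a large parameter $k=\epsilon^{-N_1}$, where $N_1$ is fixed in Step 3, and we put $h:=k^{-6}$.

*Step 1: an ideal scheme.* Note that $w\perp V$. The vector $\ell:=(I-P')^Tw/|w|^2$ satisfies $\ell^Tw=1$ and $|\ell|\le c/\epsilon$. It is orthogonal to $V$ and to the range of $P'$. Define

$$P:=P'+w\ell^T,\qquad P_k:=P+kv\ell^T,\qquad K:=ku\ell^T.$$

Both $P$ and $P_k$ are projections with kernel $V$, and

$$Pw=w,\qquad PP_k=P,\qquad P_kP=P_k,\qquad\ell^TP_k=\ell^T.$$

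Let $\Psi_1,\dots,\Psi_M$ be the transition matrices under the constant gain $K$ over disjoint intervals of length $h$. Let $\omega_1,\dots,\omega_M$ be the corresponding Brownian increments. The ideal scheme applies, in this order,

$$P_k,\ \Psi_1,\ P_k,\ \Psi_2,\ \dots,\ P_k,\ \Psi_M,\ P. \tag{7}$$

Its product is $Z_M\cdots Z_1$, where $Z_i:=P\Psi_iP_k$.

We compare $Z_i$ with $X_i:=P'+G_iw\ell^T$, where

$$\tau:=k^2h,\quad G_i:=\exp(ka^T\omega_i-\tau/2)\quad\text{in case (I)},$$
$$\tau:=kh,\quad G_i:=e^{-\tau}\quad\text{in case (II)}.$$

In both cases $\mathsf EG_i^p\le e^{-p(1-p)\tau/2}$, and

$$X_r\cdots X_1=P'+G_1\cdots G_r\,w\ell^T.$$

Take

$$M:=\left\lceil\frac{6\log(1/\epsilon)}{p(1-p)\tau}\right\rceil.$$

Then $\mathsf E(G_1\cdots G_M)^p\le\epsilon^3$, and so

$$e^{M\tau}\le b,\qquad[X_M\cdots X_1-P']\le c\epsilon^2,\qquad[X_r\cdots X_1]\le b\quad(r\le M). \tag{8}$$

*Step 2: one cycle.* Write

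$$\Psi_i=I+h(A+BK)+\sum_j\omega_{ij}(C_j+D_jK)+\rho_i.$$

The coefficients have norm at most $bk$, and $b^2k^2h\le1$ when $N_1$ is large. Substituting the integral equation once into itself gives

$$\|\mathsf E\rho_i\|\le bk^2h^2,\qquad\mathsf E\|\rho_i\|^2\le bk^4h^2.$$

The identities of Step 1 now yield

$$Z_i=P+hPAP+\sum_j\omega_{ij}PC_jP+k\big(hPf(v,u)+P\sigma(v,u)\omega_i\big)\ell^T+P\rho_iP_k.$$

Since $\|P_k\|\le bk$ and $k^6h=1$, the last term has mean and second moment of size at most $bh$.

In case (I), $P\sigma(v,u)=wa^T$, and $G_i-1-ka^T\omega_i$ has mean zero and variance $e^\tau-1-\tau\le\tau^2$. In case (II), $P\sigma(v,u)=0$, $Pf(v,u)=-w$, and $|G_i-1+\tau|\le\tau^2$. In both cases $\tau^2\le h\le\tau/k$. As $X_i=P+(G_i-1)w\ell^T$, the difference $\Delta_i:=Z_i-X_i$ satisfies

$$\|\mathsf E\Delta_i\|\le b\tau/k,\qquad\mathsf E\|\Delta_i\|^2\le b\tau/k. \tag{9}$$

*Step 3: all cycles.* We use the seminorm

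$$|y|_*^2:=|P'y|^2+(\ell^Ty)^2,$$

whose kernel is $V$. It satisfies $|Py|\le c|y|_*$ and $|y|_*\le b|y|$. The matrices $P,X_i,Z_i$ vanish on $V$, so (9) also holds for the induced seminorm $\|\cdot\|_*$, with a new $b$. Moreover, $\|X_i-P\|_*=|G_i-1|$. For $k\ge b$ we obtain

$$\|\mathsf E(Z_i-P)\|_*\le2\tau,\qquad\mathsf E\|Z_i-P\|_*^2\le6\tau.$$

Fix a unit vector $y_0$. Put $y_i:=X_i\cdots X_1y_0$ and $e_i:=Z_i\cdots Z_1y_0-y_i$. Then $e_0=0$, $Pe_i=e_i$, and

$$e_i=e_{i-1}+(Z_i-P)e_{i-1}+\Delta_iy_{i-1}.$$

Expanding the square and using independence gives

$$\mathsf E|e_i|_*^2\le(1+c\tau)\,\mathsf E|e_{i-1}|_*^2+\frac{b\tau}k\,\mathsf E|y_{i-1}|_*^2.$$

Here $\mathsf E|y_i|_*^2\le e^{i\tau}|y_0|_*^2$. By (8), $e^{cM\tau}$ is bounded by a fixed power of $1/\epsilon$. Therefore

$$\mathsf E\|Z_r\cdots Z_1-X_r\cdots X_1\|^2\le b/k\qquad(r\le M).$$

Also $Mh\le M\tau/k\le b/k$. We can thus fix $N_1$ so that

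$$[Z_M\cdots Z_1-P']\le c\epsilon^2,\qquad[Z_r\cdots Z_1]\le b\quad(r\le M),\qquad Mh\le\epsilon/2. \tag{10}$$

*Step 4: realization.* Any product of consecutive factors in (7) is a block of consecutive $Z_i$ with at most two further factors on each side. At most one of these further factors is $P_k$. By independence and (10), Lemma 3.3 applies to (7) with $q=2M+1$ and $L=bk$. Both numbers are bounded by powers of $1/\epsilon$.

Choose $\eta=\epsilon^{N_2}$, with $N_2$ so large that

$$\|P\|\le1/\eta,\qquad\|P_k\|\le1/\eta,\qquad 2qL^2\eta\le\epsilon^2.$$

Since $V$ is removable, each projection in (7) can be replaced by a burst satisfying (6) with $\eta$ in place of $\epsilon$. The result is a single burst of duration at most $Mh+(M+1)\eta\le\epsilon$. By Lemma 3.3 and (10), its transition matrix $Y$ satisfies $[Y-P']\le c\epsilon^2\le\epsilon$.

The gain of this burst is at most $\max(bk,\eta^{-N})$, where $N$ is the exponent for $V$. During each stage, the fundamental matrix is that of the stage times the independent product of the earlier stages. Summing over the stages bounds the last quantity in (6) by

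$$q(L+1)\max(c,\eta^{-N}).$$

Both bounds are at most a power of $1/\epsilon$, uniformly in $P'$. $\square$

**Proof of Theorem 3.2.** The subspace $\{0\}$ is removable by the empty burst. Suppose $V\subseteq\mathcal V$ is removable but not saturated. Then (I) or (II) holds for some $(v,u)$ and $w\neq0$.

In case (I), $\Pi_{\mathcal V}\sigma(v,u)=(\Pi_{\mathcal V}w)a^T$, so Definition 2.2(i) forces $w\in\mathcal V$. In case (II), Definition 2.2(ii) gives the same conclusion. Lemma 3.4 thus produces a larger removable subspace of $\mathcal V$. After at most $n$ steps we reach a saturated subspace, which must be $\mathcal V$. $\square$

## 4 Stability

Throughout this section $d=1$. By (5) and Theorem 3.2, $\mathcal R$ is removable for every $p\in(0,1)$. We first determine the best decay rates.

**Theorem 4.1** Let $d=1$ and $0\le p<1$.

(i) If $\gamma>\lambda_p$, there is a periodic $(p,\gamma)$-stabilizing gain.

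(ii) If $\gamma<\lambda_p$, there is an initial state at which no control is $(p,\gamma)$-stabilizing.

**Proof.** Let $p>0$ and $\gamma>\lambda_p$. Choose $T$ with $[\bar\Phi(T)]<e^{p\gamma T}$. Let one period consist of the zero gain for time $T$, followed by a burst satisfying (6) with $P=\Pi$. The period $T'$ lies in $[T,T+\epsilon]$, and its transition matrix $Y$ satisfies

$$[Y]\le[\bar\Phi(T)]+\epsilon[\Phi_0(T)]. \tag{11}$$

For small $\epsilon$ we have $\theta:=e^{-p\gamma T'}[Y]<1$. Different periods are independent, so

$$\mathsf E\sup_{t\ge0}e^{-p\gamma t}\|\Phi_K(t)\|^p\le c\sum_{j\ge0}\theta^j<\infty.$$

Now let $p=0$ and $\gamma>\lambda_0$. Choose $T$ with $\mathsf E\log\|\bar\Phi(T)\|<\gamma T$. As $s\downarrow0$,

$$s^{-1}\log\mathsf E\|\bar\Phi(T)\|^s\to\mathsf E\log\|\bar\Phi(T)\|.$$

By submultiplicativity, $\lambda_s<\gamma$ for all small $s>0$, and the first case applies.

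For (ii), suppose each vector of a basis has a $(p,\gamma)$-stabilizing control. By (4), $\sup_te^{-\gamma t}\|\bar\Phi(t)\|\in L^p$, whence $\lambda_p\le\gamma$. $\square$

The next lemma shows that convergence of the quotient is automatically exponential. It is a known fact about random matrix products (see [4]), and we include the short argument.

**Lemma 4.2** If $\bar\Phi(t)\to0$ a.s., then $\lambda_0<0$.

**Proof.** Let $\bar\Phi(j,i)$ be the transition matrix of (4) from time $i$ to time $j$. Given an integer $N$, call an integer $i\ge0$ *good* if $\|\bar\Phi(j,i)\|\le1/2$ for all integers $j\ge i+N$. For large $N$ this event has probability $q>0$. By the ergodic theorem, the good integers a.s. have density $q$.

Select good integers $i_1<i_2<\cdots$ greedily, with gaps at least $N$. Then $\limsup_r i_r/r\le N/q$, and

$$\|\bar\Phi(i_r)\|\le2^{1-r}\|\bar\Phi(i_1)\|.$$

Hence $\lambda_0\le-(q/N)\log2$. $\square$

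The polynomial bounds in (6) allow infinitely many bursts to be fitted into a finite time, in the manner of Lebeau and Robbiano [16].

**Theorem 4.3** Let $d=1$ and $\mathcal R=\mathbb R^n$. For every $T>0$, $p\in(0,1)$ and $x_0$, there is a control such that

$$x(T)=0\quad\text{a.s.},\qquad\mathsf E\sup_{t\le T}(|x(t)|+|u(t)|)^p<\infty.$$

**Proof.** Put $\epsilon_j:=2^{-j}\min(\epsilon_0,T)$ for $j\ge1$. Apply in succession bursts satisfying (6) with $P=0$ and $\epsilon=\epsilon_j$. Their total duration $T'$ is at most $T$.

Let $s_j$ be the supremum of $|x|+|u|$ during the $j$th burst. Independence gives

$$\mathsf Es_j^p\le2\,\epsilon_j^{-2N}\epsilon_1\cdots\epsilon_{j-1}|x_0|^p.$$

These bounds are summable, so $\mathsf E\sup_js_j^p<\infty$ and $s_j\to0$ a.s. Set $u=0$ from time $T'$ on. This process is a.s. bounded, hence a control. Its state is continuous, and therefore vanishes from time $T'$ on. $\square$

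We turn to partial observation of the state. An *output controller* is a causal rule that computes $u$ from $y=Hx$ and $W$, and whose closed loop is uniquely solvable from each $x_0$. Thus the noise is assumed to be measured.

Let $\mathcal N$ be the largest subspace of $\ker H$ invariant under $A$ and $C$. Let $\mu_0$ be the top Lyapunov exponent of $\Phi_0|_{\mathcal N}$, with $\mu_0=-\infty$ if $\mathcal N=\{0\}$.

**Theorem 4.4** Let $d=1$, and let $W$ be measured. An output controller that makes $x(t)\to0$ a.s. for every $x_0$ exists if and only if $\lambda_0<0$ and $\mu_0<0$. In that case, exponential convergence is achieved by

$$u=K(t)\hat x,\qquad d\hat x=[A\hat x+Bu-L(t)(y-H\hat x)]dt+[C\hat x+Du]dW,$$

with periodic gains $K$ and $L$.

**Proof.** The condition $\lambda_0<0$ is necessary by (4) and Lemma 4.2. If $x$ is a closed-loop solution and $z\in\mathcal N$, then $x+\Phi_0z$ is another one with the same output and control. Hence $\Phi_0|_{\mathcal N}\to0$ a.s., and the proof of Lemma 4.2 gives $\mu_0<0$.

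For the converse, the error $e=x-\hat x$ satisfies

$$de=(A+LH)e\,dt+Ce\,dW.$$

Over an interval with constant coefficients, the transposed transition matrix has the same law as the transition matrix for the transposed coefficients. To see this, reverse the order of the independent factors in the Euler approximation.

The dual system $(A^T,H^T,C^T,0)$ has Kalman subspace $\mathcal N^\perp$. By the preceding remark, its quotient has exponent $\mu_0$. Take $p>0$ small and a common period $T$ large, adjusting the two free intervals to fit it. By (11), there are gains $K$ for (1) and $K'$ for the dual system whose period matrices both have $[\,\cdot\,]<1/3$.

Put $L(t):=K'(T-t)^T$ on $[0,T]$ and extend it periodically. The period matrix $Y$ of $(x,e)$ is block triangular, and each diagonal block has $[\,\cdot\,]<1/3$. After $e$ is rescaled by a large constant, so does the off-diagonal block. Then $[Y]<1$, and exponential convergence follows as in Theorem 4.1. $\square$

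## 5 Synthesis

Consider the following statements about (1).

**(a)** For every $x_0$, some control gives $x(t)\to0$ a.s.

**(b)** For every $x_0$, some control gives $\int_0^\infty(|x|^2+|u|^2)\,dt<\infty$ a.s.

**(c)** Some periodic gain makes the closed loop a.s. exponentially stable.

**(d)** $\lambda_0<0$.

**Theorem 5.1** For one Brownian motion, **(a)**, **(b)**, **(c)** and **(d)** are equivalent.

**Proof.** Theorem 4.1 gives **(d)** $\Rightarrow$ **(c)**. A periodic gain is bounded, so **(c)** implies both **(a)** and **(b)**. Equation (4) and Lemma 4.2 give **(a)** $\Rightarrow$ **(d)**.

Under **(b)**, we have $\int_0^\infty|\bar x|^2dt<\infty$ a.s. The martingale part of (4) then converges, and the drift part is uniformly Hölder continuous. So $\bar x$ is uniformly continuous and square integrable, and it tends to zero. Lemma 4.2 gives **(d)**. $\square$

**Corollary 5.2** For one Brownian motion, the following are equivalent.

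(i) $\mathcal R=\mathbb R^n$.

(ii) Every state can be steered to zero a.s., in any prescribed time, by a control with bounded paths.

(iii) Every state can be steered to zero in finite time with positive probability.

(iv) For all $p\in[0,1)$ and $\gamma\in\mathbb R$, there is a periodic $(p,\gamma)$-stabilizing gain.

**Proof.** Theorems 4.1 and 4.3 show that (i) implies the rest. If $x_0\notin\mathcal R$, then $\bar x(t)$ never vanishes and $\lambda_p$ is finite, so (ii)–(iv) all fail. $\square$

Statement **(b)** says that the LQ cost with positive definite weights can be made finite along almost every path. When $\mathcal R=\mathbb R^n$, Theorem 4.1 makes any prescribed moment of this cost of order less than $1/2$ finite, even if its mean is infinite under every control.

These results give the following test.

**Step 1.** Start from $V=\operatorname{range}[B,D]$ and replace $V$ by $V+AV+CV$ until it stops growing. This yields $\mathcal R$ in at most $n$ rounds.

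**Step 2.** If $\mathcal R=\mathbb R^n$, the system is a.s. null controllable and a.s. stabilizable at every rate.

**Step 3.** Otherwise, the system is a.s. stabilizable exactly when the uncontrolled equation (4) is a.s. stable.

We give no algorithm for Step 3. It is the classical stability problem for a linear Itô equation, and the case $B=D=0$ shows that every criterion must contain it.

## 6 Examples

The first example shows that the range $p<1$ cannot be extended.

**Example 6.1** Let $dx=x\,dt+u\,dW$, so that $\mathcal R=\mathbb R$. If a control gives $\mathsf E\sup_{t\le T}|x(t)|<\infty$, then $e^{-t}x(t)$ is a martingale on $[0,T]$. Hence $\mathsf E|x(T)|\ge e^T|x_0|$. Theorems 4.1(i) and 4.3 therefore fail at $p=1$.

The next example shows that the gain must be allowed to vary in time. It parallels Brockett's obstruction [5] for nonlinear deterministic systems, which Coron [8] overcame for driftless systems by periodic feedback.

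**Example 6.2** Let $dx_1=u\,dt$ and $dx_2=u\,dW$, so that $\mathcal R=\mathbb R^2$. No continuous feedback $u=\varphi(x)$ makes all solutions tend to zero.

Indeed, a zero of $\varphi$ other than the origin is an equilibrium. If there is no such zero, then $\varphi$ has a constant sign on the punctured plane. In that case $x_1$ is monotone, and from one side it cannot approach zero. By Corollary 5.2, periodic linear feedback nevertheless achieves every almost sure decay rate.

The results have content even when the control does not enter the diffusion.

**Example 6.3** For $n\ge2$, let

$$dx_i=x_i\,dt+x_{i+1}\,dW\quad(i<n),\qquad dx_n=u\,dt.$$

The pair $(A,B)$ has $n-1$ unstable uncontrollable modes. Every square-integrable control gives $\mathsf Ex_1(t)=e^tx_1(0)$, so the system is not mean-square stabilizable. However, $B,CB,\dots,C^{n-1}B$ span $\mathbb R^n$. Thus every state can be brought exactly to zero, with probability one, in any positive time.

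The last example shows why the number of Brownian motions matters.

**Example 6.4** Let $dx=u\,dW$ with $u$ scalar and $x,W\in\mathbb R^d$. Then $\mathcal R=\mathbb R^d$, and $x$ is a time-changed Brownian motion. Take $x_0\ne0$.

If $d=2$, the path can converge only when its total clock is finite. Its limit is then a value of a planar Brownian motion at a finite time, which is a.s. nonzero. So **(a)** fails.

If $d=3$, transience gives the stronger bound $\mathsf P(\inf_t|x(t)|\le r)\le r/|x_0|$ under every control.

## 7 Several Brownian Motions

For general $d$, the subspace $\mathcal V$ gives an exact criterion when all moments below one are considered together.

**Theorem 7.1** For system (3) with any $d$, the following are equivalent.

(i) $\mathcal V=\mathbb R^n$.

(ii) For all $p\in(0,1)$ and $\gamma\in\mathbb R$, there is a periodic $(p,\gamma)$-stabilizing gain.

(iii) For all $p\in(0,1)$ and $\gamma\in\mathbb R$, every state has a $(p,\gamma)$-stabilizing control.

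**Proof.** Under (i), $\mathcal R=\mathcal V$ is removable, and the proof of Theorem 4.1 gives (ii). Clearly (ii) implies (iii).

Suppose $\mathcal V\ne\mathbb R^n$, and take $x_0\notin\mathcal V$. Put $y:=\Pi_{\mathcal V}x$, and set

$$S:=\Pi_{\mathcal V}\sigma(x-y,u),\qquad g:=\Pi_{\mathcal V}f(x-y,u).$$

Then

$$dy=(\Pi_{\mathcal V}Ay+g)\,dt+(\Pi_{\mathcal V}\sigma(y,0)+S)\,dW.$$

By Definition 2.2(ii), $g$ is a linear function of $S$, so $|g|\le c\|S\|_F$ in the Frobenius norm. By Definition 2.2(i), $S$ lies in a linear space with no element of rank one. Compactness gives $\beta<1$ such that $\|S\|^2\le\beta\|S\|_F^2$ on this space.

Choose $p\in(0,1)$ with $(2-p)\beta<1$. At $y\neq0$, Itô's formula shows that the drift of $|y|^p$ is at least

$$p|y|^{p-2}\Big(\tfrac12\big(1-(2-p)\beta\big)\|S\|_F^2-c|y|\,\|S\|_F-c|y|^2\Big)\ge-c_1|y|^p,$$

where $c_1$ does not depend on the control.

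Assume $\mathsf E\sup_{t\le T}|x(t)|^p<\infty$. Apply Itô's formula to $e^{c_1t}|y|^p$, localized before the first zero of $y$. Dominated convergence gives

$$\mathsf E|y(T)|^p\ge e^{-c_1T}|y(0)|^p. \tag{12}$$

Thus (iii) fails for $\gamma<-c_1/p$. $\square$

Call the system *$p$-stabilizable* if every state has a $(p,\gamma)$-stabilizing control for some $\gamma<0$.

**Theorem 7.2** For rational coefficients, with $d$ part of the input, it is NP-hard to decide whether (3) is $p$-stabilizable for every $p\in(0,1)$. The same is true of deciding whether $\mathcal V=\mathbb R^n$.

**Proof.** The NP-complete problem PARTITION [14] asks, for $z\in\mathbb Z^n$, whether $s^Tz=0$ for some $s\in\{-1,1\}^n$.

Let $\mathcal M$ be the space of symmetric $n\times n$ matrices $S$ with equal diagonal entries and $Sz=0$. Its elements of rank one are exactly the nonzero multiples of $ss^T$, where $s$ solves the instance. Take

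$$d=n,\qquad A=\operatorname{diag}(1,\dots,n),\qquad B=0,\qquad C_j=0.$$

Choose rational $D_j$ so that $u\mapsto\sigma(0,u)$ has range $\mathcal M$. This takes polynomial time.

If $s$ is a solution, then $s\in\mathcal V$ by Definition 2.2(i), and $A\mathcal V\subseteq\mathcal V$ by Definition 2.2(ii). The vectors $s,As,\dots,A^{n-1}s$ form a basis. Hence $\mathcal V=\mathbb R^n$, and Theorem 7.1 applies.

If there is no solution, then $\mathcal V=\{0\}$. Since $x^TAx\ge0$ and $B=C_j=0$, inequality (12) holds with $c_1=0$ for some $p<1$. The system is not $p$-stabilizable for that $p$. $\square$

For two Brownian motions, the rank condition still decides a weaker property. Example 6.4 shows that even this fails for three.

**Theorem 7.3** Let $d\le2$. Then $\mathcal R=\mathbb R^n$ if and only if, for all $x_0$, $T>0$ and $\epsilon>0$, some bounded control gives $\mathsf P(|x(T)|>\epsilon)<\epsilon$.

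**Proof.** If $x_0\notin\mathcal R$, then $\bar x(T)$ is a.s. nonzero and does not depend on the control. So the rank condition is necessary.

For sufficiency, let $U$ be the set of vectors $w$ with the following property: there are times $T_k\to0$ and bounded controls, adapted to $W$, whose responses from zero satisfy $x(T_k)\to w$ in probability. By superposition, such controls add $w$ to any current state, with an error that vanishes in probability. We call this a *jump* by $w$. Scaling and concatenation show that $U$ is a subspace. By expanding in a basis and truncating the coefficients, we can also jump by a $U$-valued random vector determined by the past of $W$.

Fix $(v,u)\in U\times\mathbb R^m$, and let $\xi$ solve (3) from $v$ under the constant control $u$. Consider the cycle that jumps by $kv$, applies $ku$ for time $k^{-2}$, and jumps by $-kv$. With exact jumps, its response from zero would be

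$$k\big(\xi(k^{-2})-v\big)=\sigma(v,u)\zeta+O(1/k)\quad\text{in }L^2,$$

where $\zeta:=kW(k^{-2})$ is standard normal in $\mathbb R^d$. For each $k$, take the jumps short and accurate enough. The cycles then have durations tending to zero and responses $\sigma(v,u)\zeta+o(1)$ in probability.

A standard Gaussian random walk in dimension at most two a.s. enters every open ball [7]. Given $z\in\mathbb R^d$ and $\delta>0$, choose $M$ so that the walk comes within $\delta$ of $z$ in its first $M$ steps with probability at least $1-\delta$. Run $M$ cycles, and switch the control off as soon as the sum of their variables $\zeta$ is within $\delta$ of $z$. Letting $k\to\infty$ and then $\delta\to0$ gives $\sigma(v,u)z\in U$.

Thus $C_jU\subseteq U$ and $\operatorname{range}D_j\subseteq U$ for every $j$. Consequently,

$$d(\Pi_U\xi)=\Pi_Uf(\xi,u)\,dt+\Pi_U\sigma(\Pi_U\xi,0)\,dW,\qquad\Pi_U\xi(0)=0,$$

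and $k\,\Pi_U\xi(1/k)\to\Pi_Uf(v,u)$ in $L^2$. Now jump by $kv$, apply $ku$ for time $1/k$, and jump by $-k(I-\Pi_U)\xi(1/k)$. This shows that $\Pi_Uf(v,u)\in U$, and hence $f(v,u)\in U$.

It follows that $U\supseteq\mathcal R=\mathbb R^n$. Finally, jump by $-x_0$ with sufficient accuracy and use the zero control until time $T$. $\square$

## 8 Conclusions

For linear systems with constant coefficients and one Brownian motion, almost sure stabilization has the same structure as deterministic stabilization. The Kalman subspace can be made to decay at any rate, and the quotient alone limits what can be achieved. The feedback is linear and periodic, and it requires no Riccati equation. Its gains may be large, and moments of order one or higher may grow while almost every path decays.

Three questions are not settled here: which systems can be stabilized almost surely by a constant gain, what the criterion is at $p=1$, and what characterizes almost sure stabilizability for $d\ge2$.
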